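# The Cost of Finding the Modes: Optimal Multimodal Sampling under a Bound on the Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polynomial factors, how many density evaluations are needed to sample from a smooth multimodal distribution whose modes are unknown. Let $\pi\propto e^{-V}$ on $\mathbb R^d$ satisfy $\Delta V\le Ld$, let $g$ be the density of $N(0,I_d/L)$, and put $Q(\pi)=\sup_{0<\beta\le1}\int\pi^\beta/\int g^\beta$. We construct an adaptive algorithm that samples from every such target to accuracy $\varepsilon$. Its expected cost is $Q(\pi)$ times a polynomial in $d$, in $\log(1/\varepsilon)$ and in the logarithm of a crude bound on the location of $\pi$. It needs no mixture structure, mixing assumption or warm start, and it stops without being told $Q(\pi)$.

Linear dependence on $Q(\pi)$ is optimal. In particular, mixtures of $N$ log-concave densities with potentials satisfying $I_d/\kappa\preceq\nabla^2V_i\preceq I_d$ have query complexity $N\kappa^{d/2}$, up to polynomial factors. The proof uses the sharp Sobolev inequality to show that, for a suitable auxiliary target, no set of small mass is metastable.

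## 1. Introduction

Pompe, Holmes and Łatuszyński [15] divide sampling from a multimodal distribution into three tasks:

1. locating the modes;
2. moving between them;
3. sampling within each of them.

Their Jumping Adaptive Multimodal Sampler (JAMS) addresses the last two, given a list of modes from a multi-start optimiser. They identify the first as the main bottleneck, and leave open how to place a starting point in the basin of every mode.

This raises two questions. How much work does the search require for a given target? And when may it stop, given that an undiscovered mode could carry most of the mass?

Some assumption is needed, because an arbitrarily narrow mode cannot be found. We assume that the average curvature of $V=-\log\pi$ is bounded above, that is, $\Delta V\le Ld$. This is weaker than $L$-smoothness. It is preserved under arbitrary mixtures and allows barriers of any height. We answer both questions in terms of

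$$Q(\pi)=\sup_{0<\beta\le1}Q_\beta,\qquad Q_\beta=\frac{\int\pi(x)^\beta dx}{\int g(x)^\beta dx},\tag{1.1}$$

where $g$ is the density of $N(0,I_d/L)$. Informally, $Q(\pi)\ge1$ counts how many modes of the smallest admissible width would fit into $\pi$ at the least favourable temperature.

### 1.1. Other approaches

Simulated tempering runs in polynomial time on mixtures of translates of one smooth, strongly log-concave density [6, 24]. Woodard, Schmidler and Huber [23] showed that tempering can be exponentially slow when the modes have different widths. Ge, Lee and Risteski [6] proved an exponential lower bound for all algorithms on perturbations of such targets, without a matching upper bound. Rudzis [16] bounds the spectral gap of parallel tempering through the partition function and obtains polynomial rates for tailored tempering paths.

A second group of results concerns fixed dimension. It includes reverse diffusion [21] and annealing for multi-well potentials at low temperature [7, 17]. A third group avoids the search by assuming samples from the target [10] or warm starts at the modes [12].

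The closest general result is due to He and Zhang [9]. They show that $L$-smooth targets with second moment at most $M$ have worst-case complexity $(LM/(d\varepsilon))^{\Theta(d)}$. This bound does not distinguish easy targets from hard ones. Target-dependent bounds are known for certified Lipschitz optimisation [3], up to factors exponential in the dimension.

### 1.2. Contribution

We introduce the Branching Adaptive Multimodal Sampler (BAMS). Our main result, Theorem 4.2, shows that it is correct for every target with $\Delta V\le Ld$ and that its expected cost is at most

$$\big(d+\log(B/\varepsilon)\big)^{C}\,Q(\pi).$$

Here $C$ is an absolute constant and $B$ is a crude bound on the location of $\pi$. The algorithm uses only values of $V$, and it also estimates the normalising constant.

Theorem 4.3 gives lower bounds, which hold even if all derivatives of $V$ are available. They match the upper bound in the worst case for each value of $Q$. They also apply to individual targets, including every Gaussian mixture with covariances at least $I_d/L$. To our knowledge, these are the first bounds for general smooth targets that agree up to a polynomial in the dimension.

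Several ingredients are classical. The auxiliary temperature comes from simulated tempering [14], and sampling from a negative power of the energy appears in molecular simulation [8]. Branching along an annealing path goes back at least to [1], and its martingale analysis follows [5]. The passage from conductance to convergence follows [11, 13]. The new step is Theorem 3.2, a conductance bound that is uniform over all potentials in the class. It was motivated by Talenti's comparison principle [20].

Section 2 presents the algorithm. Section 3 gives results for a general class of auxiliary targets, and Section 4 applies them to BAMS and states the lower bounds. Section 5 contains examples and Section 6 a discussion. All proofs are in the Supplementary Material.

## 2. Branching Adaptive Multimodal Sampler (BAMS)

We rescale space so that $L=1$, which makes $g$ the standard normal density. We take $d\ge3$. Lower dimensions are handled by appending standard normal coordinates, which leaves $Q$ unchanged. Write

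$$p=d/2,\qquad c=g(0),\qquad c_\beta=c\beta^{p},\qquad v=\frac1{6\sqrt d}.$$

### 2.1. Main algorithm

For a measurable function $W\ge1$, define a measure on $\mathbb R^d\times(0,\infty)$ and its marginal on $\mathbb R^d$ by

$$\tilde\mu_W(dx,d\beta)=c_\beta e^{-\beta W(x)}\,dx\,\frac{d\beta}{\beta},\qquad \mu_W(dx)=c\,\Gamma(p)\,W(x)^{-p}\,dx.\tag{2.1}$$

These measures are never normalised. Conditionally on $x$, the variable $G=\beta W(x)$ has the Gamma distribution with shape $p$ and rate $1$.

Given a function $U\ge1$, set

$$W_0(x)=1+|x|^2/2,\qquad W_k=e^{-k/d}W_0+(1-e^{-k/d})U\quad(1\le k\le K),$$

and write $\mu_k=\mu_{W_k}$. Note that $W_{k-1}\le e^{1/d}W_k$. Particles undergo two kinds of move.

- **Local move.** From $x$, draw $\beta$ from its conditional distribution and draw $y\sim N(x,I_d/(d^3\beta))$. Move to $y$ with probability $\min\{1,e^{-\beta(W(y)-W(x))}\}$. This kernel, $P_W$, is reversible with respect to $\mu_W$.
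- **Branching move.** At stage $k$, replace a particle at $x$ by $\lfloor r_k(x)\rfloor$ or $\lceil r_k(x)\rceil$ copies, with mean
$$r_k(x)=\big(W_{k-1}(x)/W_k(x)\big)^{p}\,\mathbf 1\{W_k(x)\le e^T\}\le e^{1/2}.$$

> **Algorithm 1. One run.** Input: $U$ and parameters $n,K,t,T$.
>
> 1. Draw a Poisson process with intensity $n\mu_0$ restricted to $\{W_0\le e^T\}$.
> 2. For $k=1,\dots,K$, branch each particle, then apply $t$ steps of $P_{W_k}$ to each copy. All moves are independent.
> 3. Return the final population $\Xi$.

Step 1 needs no evaluations. The directions of the particles are uniform, and their values of $\log W_0$ form a Poisson process on $[0,T]$ with intensity $n(1-e^{-u})^{p-1}du$. We write $\Xi(\varphi)=\sum_{x\in\Xi}\varphi(x)$.

BAMS uses $U=U_a=\max\{V-a,1\}$, where $a$ is a scalar offset. With $\mathcal B=\{x:|x|^2\le B\}$, define

$$\varphi_a(x)=\frac{v}{\Gamma(p)}\,W_K(x)^pe^{-U_a(x)}\mathbf 1_{\mathcal B}(x),\qquad S=\frac{\Xi(\varphi_a)}{nv}.$$

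An *attempt* consists of one run followed by a selection. If $S\le3$, each particle $x$ is selected with probability $\varphi_a(x)/(3nv)$, these events being mutually exclusive. If $S>3$, nothing is selected. BAMS makes at most $J'$ independent attempts and returns the first selected particle. It returns the origin if there is none.

### 2.2. Burn-in algorithm

Let $Z=\int e^{-V}$ and $F=-\log(cZ)$. The offset should lie slightly below the unknown number $F$. The burn-in approaches it from below.

> **Algorithm 2. Burn-in.** Set $a=V(0)-B-1$. Repeat the following at most $J$ times, then return $a$.
>
> 1. Run Algorithm 1 with $U=U_a$. If $S\ge0.06$, stop.
> 2. Increase $a$ by $\max\{1,\ \min_{x\in\Xi}U_a(x)/(28dK)\}$, or by $1$ if $\Xi$ is empty.

### 2.3. Further comments

The parameter $n$ is the number of particles per unit of mass, so the size of the population is not fixed. It grows when the target has many or wide modes. This is why $Q(\pi)$ need not be supplied.

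As in the Auxiliary Variable Adaptive MCMC class of [15], the augmented target is adapted. Here its marginal differs from $\pi$, and the final selection corrects for this. The output can initialise JAMS, since under Theorem 4.2 a draw falls in any basin of mass $w$ with probability at least $w-2\varepsilon$.

## 3. Auxiliary targets under a Laplacian bound

**Definition 3.1.** A continuous function $W:\mathbb R^d\to\mathbb R$ belongs to $\mathcal L$ if

$$\mathbb E\,W(x+r\zeta)\le W(x)+r^2/2\qquad\text{for all }x\in\mathbb R^d,\ r>0,$$

where $\zeta$ is uniform on the unit sphere.

For $C^2$ functions this is equivalent to $\Delta W\le d$. By Jensen's inequality, $\mathcal L$ is closed under adding constants, convex combinations, finite minima and the operation $-\log\sum_ie^{-W_i}$. If $W\in\mathcal L$ is bounded below and $\xi\sim g$, then

$$\mathbb E\,W(x+\sqrt s\,\xi)\le W(x)+ps.\tag{3.1}$$

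### 3.1. Theoretical results for the class

The first theorem says that any region which traps the local kernel has mass above a fixed threshold.

**Theorem 3.2 (Small sets expand).** *Let $W\in\mathcal L$ with $W\ge1$. Every measurable set $A$ with $\mu_W(A)\le2v$ satisfies*

$$\int_AP_W(x,A^c)\,\mu_W(dx)\ge\frac{\mu_W(A)}{75d^4}.$$

Put $\lambda=\frac12(75d^4)^{-2}$.

**Lemma 3.3.** *Let $W\in\mathcal L$ with $W\ge1$.*

*(a) If $0\le h\le2$ and $\mu_W(h)\le v$, then $\mu_W\big((P_W^th-1)_+\big)\le ve^{-\lambda t}$.*

*(b) $P_WW\le2W$.*

*(c) For every $z$, the set $A_z=\{x:|x-z|^2\le6dW(z),\ W(x)\le7dW(z)\}$ has $\mu_W(A_z)\ge1/4$.*

It follows that a polynomial density of particles suffices for every target. For $\delta\in(0,1)$, take

$$t=\Big\lceil\lambda^{-1}\log\frac{2K}{\delta}\Big\rceil,\qquad T=(t+3)K+\log\frac{2(K+1)}{\delta v}.\tag{3.2}$$

**Theorem 3.4 (Accuracy of a run).** *Let $U\in\mathcal L$ with $U\ge1$, and let $n>0$. Let $\varphi:\mathbb R^d\to[0,1]$ satisfy $\mu_K(\varphi)\le v$ and $\mu_K(\varphi W_K)\le e^{2K}$. Then there is a random variable $X$ with $0\le X\le\Xi(\varphi)$ such that*

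$$n\mu_K(\varphi)-\delta nv\le\mathbb EX\le\mathbb E\,\Xi(\varphi)\le n\mu_K(\varphi),\tag{3.3}$$

$$\mathbb Ee^{s(X-\mathbb EX)}\le e^{16(K+1)s^2nv}\qquad\text{for }|s|\le\frac1{16(K+1)}.\tag{3.4}$$

*Consequently, for $\delta\le\alpha\le1$,*

$$\mathbb P\big(|\Xi(\varphi)-n\mu_K(\varphi)|>3\alpha nv\big)\le2\exp\Big(-\frac{\alpha^2nv}{64(K+1)}\Big)+\frac\delta\alpha.\tag{3.5}$$

**Lemma 3.5 (Cost of a run).** *For any measurable $U\ge1$, the intensity of $\Xi$ is at most $n\mu_K$. The expected number of evaluations of $U$ is at most*

$$2n(K+1)(t+1)(T+4)\,\min\Big\{e^{K/2},\ 1\vee\sup_{\beta>0}\int c_\beta e^{-\beta U}\Big\}.$$

## 4. Complexity of the Branching Adaptive Multimodal Sampler

### 4.1. Overview of the assumptions

The inputs are $B\ge2$, $\varepsilon\in(0,1/4]$ and an oracle for $V$, whose additive constant is arbitrary. We assume:

- **(A1)** $V\in\mathcal L$ and $Z<\infty$.
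- **(A2)** $\pi(\mathcal B)\ge1-\varepsilon$ and $\pi(0)\ge ce^{-B}$.

The polynomial factor in our bound involves only $\log B$, so $B$ may be chosen very generously. We use exact real arithmetic. The parameters are given by (3.2) and

$$K=\lceil d\log(1+B)\rceil,\qquad\delta=\frac{\varepsilon^2e^{-K}}{10^4K^2},\qquad n=\frac{10^6(K+1)}{v}\log\frac2\delta,$$

$$J=28K^2+1,\qquad J'=\lceil200\log(1/\delta)\rceil.$$

Since $\pi=ce^{-(V-F)}$, we have $Q_\beta=\int c_\beta e^{-\beta(V-F)}$ for all $\beta>0$.

**Lemma 4.1.** *Under (A1), $V\ge F$ everywhere, or equivalently $\pi\le c$. Moreover, $Q_\beta\le1$ for $\beta\ge1$.*

### 4.2. Theoretical results for BAMS

Below, $C$ and $c_0$ denote positive absolute constants.

**Theorem 4.2 (Upper bound).** *Assume (A1) and (A2).*

*(a) The output of BAMS is within $2\varepsilon$ of $\pi$ in total variation.*

*(b) The expected number of evaluations of $V$, and of arithmetic operations, is at most*

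$$\big(d+\log(B/\varepsilon)\big)^C\min\{Q(\pi),(1+B)^{d/2}\}.$$

*(c) After the burn-in, make one run with $n/\varepsilon^2$ in place of $n$ and put $\hat Z=e^{-a}S/c$. Then $|\hat Z/Z-1|\le2\varepsilon$ with probability at least $1-\varepsilon$.*

*(d) Let $z\in\mathcal B$ satisfy $V(z)-F\le B$. With probability at least $1-\varepsilon$, a run made after the burn-in contains a particle $x$ with $|x-z|^2\le6d(V(z)-F+5)$.*

Part (d) also covers modes of negligible weight.

For the lower bounds, a query at $x$ may reveal the germ of the unnormalised density at $x$, and hence all its derivatives. A sampler is *valid* on a class if its total variation error is at most $1/10$ on every member. Let $\mathcal C(B)$ be the class defined by (A1) and (A2) with $\varepsilon=1/20$, so that BAMS is valid on $\mathcal C(B)$. Let $\mathcal M(N,\kappa)$ consist of mixtures of at most $N$ densities $e^{-V_i}$ with $I_d/\kappa\preceq\nabla^2V_i\preceq I_d$.

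**Theorem 4.3 (Lower bounds).** *In (a) and (b), fix a target $\pi\in\mathcal C(B_0)$ and a sampler valid on $\mathcal C(B)$. Let $q$ be its expected number of queries on $\pi$.*

*(a) Suppose that $\pi\ge w\,N(z,\Sigma)$ pointwise, with $w>0$ and $\Sigma\succeq I_d$. Put $D=\sqrt{\det\Sigma}$. If $B\ge B_0+C\big(|z|^2+\operatorname{tr}\Sigma\,\log(eD/w)\big)$, then $q\ge c_0D-1$.*

*(b) Suppose that $\nabla V$ is $\eta$-Lipschitz with $\eta\le1/6$. Let $\alpha\in(0,1]$ satisfy $Q_\alpha<\infty$, and suppose that the density proportional to $\pi^\alpha$ gives mass at least $1/2$ to $\{|x|^2\le B_1\}$. If $B\ge B_0+40(B_1+d)$, then*

$$q\ge c_0(1-3\eta)^{d/2}Q_\alpha-1.$$

*(c) Let $N\ge2$, $\kappa\ge1+3/d$ and $B\ge(Nd\kappa)^C$. Every sampler valid on $\mathcal M(N,\kappa)\cap\mathcal C(B)$ makes at least $c_0N\kappa^{d/2}-1$ queries in expectation on some member of this class.*

In (b), Lemma 4.1 applied after rescaling gives $\pi\le c\eta^{p}$, and hence $Q(\pi)\ge Q_{1/2}\ge(4\eta)^{-d/4}$. For finite $Q(\pi)$ and large $B$, the lower bound is therefore of order $Q(\pi)^{1-O(\eta)}$ at every such target.

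## 5. Examples

### 5.1. Mixtures with modes of different shapes

**Corollary 5.1.** *Let $\pi$ be a mixture, with arbitrary weights, of probability densities $e^{-V_i}$ with $V_i\in\mathcal L$ and $\nabla^2V_i\succeq\Sigma_i^{-1}\succ0$. Then*

$$Q(\pi)\le\sum_{i=1}^N\sqrt{\det\Sigma_i}.$$

*Under the conditions of Theorem 4.3(c), the query complexity of $\mathcal M(N,\kappa)\cap\mathcal C(B)$ is thus $N\kappa^{d/2}$, up to a factor $(d+\log B)^C$.*

Taking $N=2$ and varying $\kappa$ shows that linear dependence on $Q$ is optimal for each value of $Q$. When $N$ and $\log B$ are polynomial in $d$, this class can be sampled in polynomial time exactly when $\kappa=1+O(\log d/d)$. At any individual Gaussian mixture with all $\Sigma_i\succeq I_d$, Theorem 4.3(a) matches the upper bound up to a further factor $N$.

Consider the benchmark of [23] and [15, Section 5.1], which has two spherical components with variance ratio $2$. If $L$ is set by the narrower one, the complexity at this target is $2^{d/2}$ up to polynomial factors. The optimiser in [15] finds both modes much faster. There is no contradiction, because a valid sampler must also rule out a third mode of the same width.

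### 5.2. Concentrating posteriors

**Corollary 5.2.** *Let $\pi_\tau\propto e^{-\tau E}$ with $\tau\ge1$. Suppose that $E\in C^2$, $\Delta E\le Ld$ and*

$$E(x)\ge\min E+\frac l2\min_{i\le N}|x-z_i|^2$$

*for some $l>0$ and some points $z_1,\dots,z_N$. With curvature bound $\tau L$, we have $Q(\pi_\tau)\le N(L/l)^{d/2}$. For fixed $E$, the cost of BAMS is polynomial in $\log(\tau/\varepsilon)$.*

Nothing is assumed about saddles or other local minima. The bounds in [7, 17], which concern standard annealing algorithms, are polynomial in $\tau$ and require nondegenerate critical points.

### 5.3. Continuous mixtures

For a bounded set $M$, let $\mathrm w(M)=\mathbb E\sup_{m\in M}\langle m,\xi\rangle$ be its Gaussian width.

**Corollary 5.3.** *Let $\pi=\nu*g$, where $\nu$ is any probability measure on a union of bounded sets $M_1,\dots,M_N$. Then (A1) holds and $Q(\pi)\le\sum_ie^{\mathrm w(M_i)}$.*

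Sampling therefore takes polynomial time when the mixing measure lies on polynomially many unknown sets of width $O(\log d)$, even if they are exponentially far apart.

## 6. Summary and discussion

A bound on the Laplacian forces every metastable region of the auxiliary target to have a minimum mass. A fixed density of particles then reaches all such regions. The number of particles required is governed by $Q(\pi)$, and the lower bounds show that this cost cannot be avoided.

The results have limitations. The degree of our polynomial is large, and we make no claim about practical performance. The constant $L$ must be known, and overestimating it by a fixed factor can increase $Q$ exponentially. For polynomial tails $Q$ is infinite, leaving only the second bound in Theorem 4.2(b). Finally, the lower bounds at individual targets concern samplers valid on all of $\mathcal C(B)$. Further information, such as log-concavity or a common shape of the modes [6], can permit much faster methods.

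---

# Supplementary Material

## 7. Proofs for Section 3

In the first two proofs we write $\mu=\mu_W$, $P=P_W$ and $\mathcal F(A)=\int_AP(x,A^c)\mu(dx)$. We use the sharp Sobolev inequality [2, 19]: for $d\ge3$ and $u\in H^1(\mathbb R^d)$,

$$S_d\,\|u\|_{2d/(d-2)}^2\le\|\nabla u\|_2^2,\qquad S_d=\frac{d(d-2)}2\Big(\frac{\Gamma(p)}{c\,\Gamma(d)}\Big)^{2/d}.\tag{7.1}$$

The exact constant matters. Losing a fixed factor in (7.1) would make the threshold $v$ exponentially small.

### Proof of Theorem 3.2

Let $\|\cdot\|$ be the $L^2$ norm for the measure $\nu(dx,d\beta)=c_\beta\,dx\,d\beta/\beta$, and let $k_\beta$ be the density of $N(0,I_d/(d^3\beta))$. Define

$$\psi(x,\beta)=\mathbf 1_A(x)e^{-\beta W(x)/2},$$

$$\mathcal D=\frac12\iint k_\beta(y-x)\big(\psi(x,\beta)-\psi(y,\beta)\big)^2\,dy\,\nu(dx,d\beta).$$

Then $\|\psi\|^2=\mu(A)$. For fixed $\beta$, the function $We^{-\beta W}$ is at most a multiple of $W^{-p}$, so $\psi^2$ and $W\psi^2$ are integrable in $x$. We bound $\mathcal D$ from both sides.

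*Lower bound.* Put $u(\cdot,\beta)=k_\beta*\psi(\cdot,\beta)$. Convolution with $k_\beta$ is the Fourier multiplier $e^{-z}$, where $z\ge0$ is the symbol of $-\Delta/(2d^3\beta)$. The form $\mathcal D$ has multiplier $1-e^{-z}$, which dominates both $(1-e^{-z})^2$ and $ze^{-2z}$. Plancherel's theorem gives

$$\|u-\psi\|^2\le\mathcal D,\qquad\|\beta^{-1/2}\nabla_xu\|^2\le2d^3\mathcal D.\tag{7.2}$$

Let $\omega=\min\{2,p/G\}$, where $G=\beta W(x)$. Since $\omega\ge2-G/p$ and $G$ has conditional mean $p$, we have $\|\sqrt\omega\,\psi\|^2\ge\mu(A)$.

Let $I=\int_AW^{-p}=\mu(A)/(c\Gamma(p))$. For each $\beta$, Hölder's inequality and (7.1) give

$$\int_A\omega u^2\,dx\le\frac p\beta\int_A\frac{u^2}W\,dx\le\frac{p\,I^{2/d}}{\beta S_d}\int|\nabla_xu|^2dx.$$

By (7.2), it follows that $\|\sqrt\omega\,\mathbf 1_Au\|^2\le8d^2\Theta\mathcal D$, where

$$\Theta=\frac{d^2I^{2/d}}{8S_d}=\frac d{4(d-2)}\Big(\frac{\mu(A)\Gamma(d)}{\Gamma(p)^2}\Big)^{2/d}.$$

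The duplication formula and $\Gamma(p+\frac12)\le\sqrt p\,\Gamma(p)$ give $\Gamma(d)/\Gamma(p)^2\le2^d\sqrt d/5$. Also $(d/(d-2))^d\le27$. As $\mu(A)\le1/(3\sqrt d)$, we obtain $\Theta^d\le27/225<e^{-2}$. Hence $\sqrt\Theta\le e^{-1/d}\le1-5/(6d)$.

The triangle inequality now gives

$$\sqrt{\mu(A)}\le\|\sqrt\omega\,\mathbf 1_Au\|+\sqrt2\,\|u-\psi\|\le\sqrt{8d^2\mathcal D}\,\Big(\sqrt\Theta+\frac1{2d}\Big)\le\sqrt{8d^2\mathcal D}\,\Big(1-\frac1{3d}\Big).$$

Therefore

$$\mathcal D\ge\Big(\frac1{8d^2}+\frac1{12d^3}\Big)\mu(A).\tag{7.3}$$

*Upper bound.* Fix $\beta$. Write $\psi_x=\psi(x,\beta)$ and $\tau=\beta(W(y)-W(x))$. If $x,y\in A$, then $(\psi_x-\psi_y)/(\psi_x+\psi_y)=\tanh(\tau/4)$, so

$$(\psi_x-\psi_y)^2\le\frac\tau4(\psi_x^2-\psi_y^2).$$

This also holds if $x,y\notin A$. If $x\in A$ and $y\notin A$, then

$$(\psi_x-\psi_y)^2\le\frac\tau4(\psi_x^2-\psi_y^2)+\Big(6+\frac{\beta W(x)}4\Big)\psi_x^2\min\{1,e^{-\tau}\}.$$

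For $\tau\ge0$ this follows from $(1-\tau/4)e^\tau\le e^3/4<6$. For $\tau<0$ it follows from $-\tau\le\beta W(x)$. The remaining case is symmetric.

We integrate these inequalities. By symmetry in $x,y$ and (3.1),

$$\frac12\iint k_\beta(y-x)\frac\tau4(\psi_x^2-\psi_y^2)\,dx\,dy=\frac14\iint k_\beta(y-x)\,\tau\,\psi_x^2\,dx\,dy\le\frac1{8d^2}\int\psi_x^2\,dx.$$

The integrals converge absolutely, by (3.1) and the integrability of $W\psi^2$. Let $X'$ be the result of a local move from $x$. Integrating over $\beta$ gives

$$\mathcal D\le\frac{\mu(A)}{8d^2}+\int_A\mathbb E_x\big[(6+G/4)\mathbf 1\{X'\notin A\}\big]\mu(dx).$$

Since $\mathbb E(G-12d)_+\le\mathbb Ee^{(G-12d)/2}=2^pe^{-6d}\le e^{-5d}$, this implies

$$\mathcal D\le\frac{\mu(A)}{8d^2}+(6+3d)\mathcal F(A)+\frac{e^{-5d}}4\mu(A).\tag{7.4}$$

The leading terms of (7.3) and (7.4) cancel. Using $6+3d\le5d$ and $e^{-5d}/4\le1/(60d^3)$, we obtain $5d\,\mathcal F(A)\ge\mu(A)/(15d^3)$. ∎

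### Proof of Lemma 3.3

(a) Norms and inner products here are those of $L^2(\mu)$. Let $f\in L^2(\mu)$ be nonnegative and vanish outside a set $A$ with $\mu(A)\le2v$. Applying Theorem 3.2 to the level sets of $f^2$, and then the Cauchy–Schwarz inequality, gives

$$\frac{\|f\|^2}{75d^4}\le\frac12\iint|f(x)^2-f(y)^2|\,\mu(dx)P(x,dy)\le\sqrt{2\langle f,f-Pf\rangle}\;\|f\|.$$

Thus $\langle f,Pf\rangle\le(1-\lambda)\|f\|^2$. For signed $f$ we have $|\langle f,Pf\rangle|\le\langle|f|,P|f|\rangle$. Hence the self-adjoint operator $\mathbf 1_AP\mathbf 1_A$ has norm at most $1-\lambda$.

Put $e_j=(P^jh-1)_+$. By Markov's inequality, $\mu(e_j>0)\le v$. Also $e_{j+1}\le Pe_j$. Taking $A=\{e_j+e_{j+1}>0\}$ gives

$$\|e_{j+1}\|^2\le\langle e_{j+1},Pe_j\rangle\le(1-\lambda)\|e_{j+1}\|\,\|e_j\|.$$

Since $\|e_0\|\le\sqrt v$, we conclude that $\mu(e_t)\le\sqrt v\,\|e_t\|\le ve^{-\lambda t}$.

(b) Given $\beta$, the expected increase of $W$ is at most $\sup_{s\ge0}se^{-\beta s}=1/(e\beta)$. Moreover, $\mathbb E_x(1/\beta)=W(x)/(p-1)\le2W(x)$.

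(c) Write $x=z+\sqrt{2s}\,\zeta$ and $w=W(z)$. In these coordinates $c\Gamma(p)\,dx=s^{p-1}ds\,d\zeta$, where $d\zeta$ is the uniform probability measure. By Jensen's inequality, the average of $W^{-p}$ over $\zeta$ is at least $(w+s)^{-p}$. Directions with $W>2(w+s)$ contribute at most $2^{-p}(w+s)^{-p}$. For $dw\le s\le edw$, all other directions give points of $A_z$. Hence

$$\mu(A_z)\ge\frac12\int_{dw}^{edw}\Big(1+\frac ws\Big)^{-p}\frac{ds}s\ge\frac{e^{-1/2}}2>\frac14.\qquad∎$$

### Proof of Lemma 3.5

We have $r_k\mu_{k-1}=\mathbf 1\{W_k\le e^T\}\mu_k$, and $P_{W_k}$ preserves $\mu_k$. By induction, the intensity after stage $k$ is at most $n\mu_k$, and the expected number of particles is at most $n\mu_k(W_k\le e^T)$.

Markov's inequality for $G$ and $1/G$ shows that $(p-1)/4\le G\le4p$ with probability at least $1/2$. If also $1\le W_k(x)\le e^T$, then $\beta\in[(p-1)e^{-T}/4,\,4p]$. This interval has logarithmic length at most $T+4$. By (2.1),

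$$\mu_k(W_k\le e^T)\le2(T+4)\sup_{\beta>0}\int c_\beta e^{-\beta W_k}.$$

The last integral is at most $e^{k/2}$, because $W_k\ge e^{-k/d}|x|^2/2$. By Hölder's inequality it is also at most $1\vee\int c_\beta e^{-\beta U}$. Each particle uses at most $t+1$ evaluations per stage. ∎

### Proof of Theorem 3.4

Every $W_k$ belongs to $\mathcal L$. Define, backwards in $k$,

$$h_K=\varphi,\qquad f_k=P_{W_k}^th_k,\qquad h_{k-1}=r_k\min\{f_k,1\}.$$

Then $0\le h_k\le2$ and $\mu_{k-1}(h_{k-1})\le\mu_k(f_k)=\mu_k(h_k)\le v$.

*Loss of mass.* Reversibility and Lemma 3.3(b) give $\mu_k(f_kW_k)\le2^t\mu_k(h_kW_k)$. Also $\mu_{k-1}(h_{k-1}W_{k-1})\le2\mu_k(f_kW_k)$. All these quantities are therefore at most $2^{(t+1)K}e^{2K}\le e^{(t+3)K}$. By Lemma 3.3(a) and Markov's inequality,

$$\mu_k(h_k)-\mu_{k-1}(h_{k-1})\le ve^{-\lambda t}+e^{(t+3)K-T}.$$

Restricting $\mu_0$ to $\{W_0\le e^T\}$ loses at most another $e^{(t+3)K-T}$. Summing and using (3.2), we get

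$$\mu_0\big(h_0\mathbf 1\{W_0\le e^T\}\big)\ge\mu_K(\varphi)-\delta v.\tag{7.5}$$

*A martingale.* For the analysis only, give each initial particle weight $1$. At stage $k$, the copies of a particle at $x$ inherit its weight multiplied by $\min\{1,1/f_k(x)\}$. Let $M_k$ be the weighted sum of $h_k$ over the population after stage $k$, and put $X=M_K\le\Xi(\varphi)$.

Condition on the history up to stage $k-1$. The families of different particles are independent. The family of a particle at $x$ with weight $w$ contributes to $M_k$ an amount in $[0,4]$ with mean $wh_{k-1}(x)$. Thus $M_k$ is a martingale, and (3.3) follows from (7.5) and Lemma 3.5.

Put $\Lambda(s)=s+4s^2$. For $y\in[0,4]$ and $|s|\le1/4$, we have $e^{sy}\le1+\Lambda(s)y$. Consequently,

$$\mathbb Ee^{sM_k}\le\mathbb Ee^{\Lambda(s)M_{k-1}},\qquad\mathbb Ee^{sM_0}\le e^{\Lambda(s)\mathbb EM_0},$$

where the second inequality uses the Laplace functional of the Poisson process.

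Let $|s|\le1/(16(K+1))$. By induction on $j\le K+1$, the $j$th iterate of $\Lambda$ at $s$ lies in $[s,s+16js^2]$, and so has modulus at most $2|s|$. Since $\mathbb EM_0=\mathbb EX\le nv$, this proves (3.4).

For (3.5), apply Chernoff's bound to $X-\mathbb EX$ with $s=\pm\alpha/(32(K+1))$. Then apply Markov's inequality to $\Xi(\varphi)-X$, whose mean is at most $\delta nv$. The bias of $X$ is at most $\delta nv\le\alpha nv$. ∎

## 8. Proofs for Section 4

### Proof of Lemma 4.1

Jensen's inequality on spheres centred at $x$ gives

$$Z\ge\int e^{-V(x)-|y|^2/2}dy=e^{-V(x)}/c.$$

This is the first claim.

The second claim is an analogue of Carlen's inequality for entire functions [4]. Let $H$ denote differential entropy. The entropy power inequality [18] states that $e^{H(X+Y)/p}\ge e^{H(X)/p}+e^{H(Y)/p}$ for independent random vectors in $\mathbb R^d$ whose entropies, and that of their sum, are finite.

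Fix $\beta>1$ and let $X$ have density $\rho\propto e^{-\beta V}$. This density is bounded and has finite entropy. Gibbs' inequality and (3.1) give

$$H(X+\sqrt s\,\xi)\le-\mathbb E\log\rho(X+\sqrt s\,\xi)\le H(X)+\beta ps.$$

Hence $e^{H(X)/p}(e^{\beta s}-1)\ge se^{H(\xi)/p}$. Letting $s\downarrow0$ and using $H(\xi)=p-\log c$, we obtain $H(X)\ge p-\log c_\beta$.

For $y(\beta)=\log Q_\beta$, differentiation gives

$$y-\beta y'=H(X)-p+\log c_\beta\ge0.$$

Thus $y(\beta)/\beta$ is non-increasing on $(1,\infty)$. It is right-continuous at $1$, where it vanishes. ∎

### Proof of Theorem 4.2

We use the bounds $K\ge\max\{d,4\}$, $B+1\le e^{K/3}$ and

$$c\operatorname{vol}(\mathcal B)=(B/2)^p/\Gamma(p+1)\le e^{K/2}/2.\tag{8.1}$$

*One run.* Put $b=F-a$ and suppose that $1\le b\le B+1$. By Lemma 4.1, $U=V-a\ge b$, so $U\in\mathcal L$. We have $U\le2W_K$ everywhere and $W_K\le U+1$ on $\mathcal B$. Stirling's bound gives $\sup_{w>0}w^pe^{-w}\le\Gamma(p)\sqrt{d/12}$, so $\varphi_a\le1$. Directly from the definitions,

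$$\varphi_a\,\mu_K=ve^{-b}\,\mathbf 1_{\mathcal B}\,\pi.\tag{8.2}$$

Moreover, $W_Ke^{-U}\le1$ on $\mathcal B$, so $\mu_K(\varphi_aW_K)\le e^{K/2}$ by (8.1). Applying (3.5) with $\alpha=0.01$, we get

$$|S-e^{-b}\pi(\mathcal B)|\le0.03\tag{8.3}$$

with probability at least $1-101\delta$.

Next, let $z$ satisfy $W_K(z)\le K(B+1)$. Take the set $A_z$ of Lemma 3.3(c) for $W=W_K$, and let $\varphi=v\mathbf 1_{A_z}/\mu_K(A_z)$. Then $\varphi\le1$, $\mu_K(\varphi)=v$ and $\mu_K(\varphi W_K)\le7dvK(B+1)\le e^{2K}$. By (3.5),

$$\mathbb P(\Xi\text{ has a particle in }A_z)\ge1-101\delta.\tag{8.4}$$

Since $\pi(\mathcal B)\ge3/4$, (8.1) provides a point $z\in\mathcal B$ with $V(z)-F\le K/2$. At this point $W_K(z)\le b+K/2+1\le Kb$. Therefore, with probability at least $1-101\delta$,

$$b\le\min_{x\in\Xi}U(x)\le14dKb.\tag{8.5}$$

*Burn-in.* Initially $1\le b\le B+1$, by (A2) and Lemma 4.1. Call a round good if (8.3) and (8.5) hold.

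If a good round does not stop, then $e^{-b}<0.12$, so $b>2$. The increase in $a$ then lies between $b/(28dK)$ and $b/2$. Hence $b$ stays in $[1,B+1]$ and contracts by a factor of at most $1-1/(28dK)$. A sequence of good rounds must therefore stop within $J$ rounds, with

$$b\ge1,\qquad e^{-b}\pi(\mathcal B)\ge0.03.\tag{8.6}$$

The probability that some round is bad is at most $202J\delta\le\varepsilon^2e^{-K}$.

*Part (a).* Assume (8.6). Let $\sigma$ be the sub-probability law of the particle selected in one attempt. Put $\gamma=e^{-b}\pi(\mathcal B)/3\ge0.01$. By Lemma 3.5 and (8.2),

$$\sigma\le\gamma\,\pi(\cdot\mid\mathcal B).$$

Let $X$ be given by Theorem 3.4 for $\varphi_a$, and let $s=1/(32(K+1))$. Since $2nvs\ge1$, we have $X\mathbf 1\{X>2nv\}\le2nv\,e^{s(X-2nv)}$. By (3.4), its expectation is at most $2nv\delta$. Hence

$$\begin{aligned}
\mathbb E\big[\Xi(\varphi_a);S\le3\big]&\ge\mathbb EX-\mathbb E[X;X>2nv]-2nv\,\mathbb P\big(\Xi(\varphi_a)-X>nv\big)\\
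&\ge n\mu_K(\varphi_a)-5\delta nv.
\end{aligned}$$

Thus $\sigma$ has mass at least $\gamma-2\delta\ge\gamma(1-200\delta)$. Its normalisation is within $200\delta$ of $\pi(\cdot\mid\mathcal B)$, and all $J'$ attempts fail with probability at most $\delta$. Together with (A2), the total error is at most $\varepsilon+201\delta+\varepsilon^2e^{-K}\le2\varepsilon$.

*Part (b).* Let $M=2n(K+1)(t+1)(T+4)$. If no earlier round was bad, then $U\ge V-F$. Lemmas 3.5 and 4.1 then bound the conditional expected cost of a run by $M\min\{Q(\pi),e^{K/2}\}$. Otherwise the bound $Me^{K/2}$ still holds, and this case has probability at most $e^{-K}$. The expected number of evaluations over all runs is therefore at most

$$(J+J')\,M\big(\min\{Q(\pi),e^{K/2}\}+1\big).$$

All parameters in the prefactor are polynomial in $d+\log(B/\varepsilon)$, and $e^{K/2}\le2(1+B)^{d/2}$. Each move takes $O(d)$ arithmetic operations.

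*Part (c).* Assume (8.6) and apply (3.5) with $n/\varepsilon^2$ and $\alpha=\varepsilon/100$. Except with probability $\delta+100\delta/\varepsilon$, the statistic $S$ is within a factor $1\pm\varepsilon$ of $e^{-b}\pi(\mathcal B)=ce^aZ\pi(\mathcal B)$. Now use (A2).

*Part (d).* Under (8.6) we have $b<4$, so $W_K(z)\le V(z)-F+5\le K(B+1)$. The claim follows from (8.4).

In (c) and (d), adding the probability of a bad round leaves a total failure probability below $\varepsilon$. ∎

### Proof of Theorem 4.3

As in [6], we hide a narrow mode beneath the target. The sharp rate comes from the choice of its random location.

Suppose that a random unnormalised density $f$ equals a fixed $f_0$ outside a random closed set $A$. Suppose also that $A$ always carries at least half the mass of $f$, and that $\mathbb P(x\in A)\le u$ for every $x$. Consider a sampler valid for all possible $f$, and run it on $f_0$ and on $f$ with the same random numbers. If the queries and output of the first run avoid $A$, the two runs coincide. Writing $q$ for the expected number of queries on $f_0$, we obtain

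$$\tfrac12-\tfrac1{10}\le u(q+1).\tag{8.7}$$

For (a) and (b), take a random point $m$ and set

$$f_0=\pi,\qquad f=\max\{\pi,2g(\cdot-m)\},\qquad A=\{2g(\cdot-m)\ge\pi\}.$$

The mass of $f$ lies in $[2,3]$, and its mass outside $A$ is at most $1$. Closure of $\mathcal L$ under minima and Markov's inequality show that its normalisation lies in $\mathcal C(B)$ whenever $B\ge B_0+40(|m|^2+d)$. For $0<\beta\le1$,

$$\mathbb P(x\in A)\le2\,\mathbb E\big[g(x-m)^\beta\big]/\pi(x)^\beta.\tag{8.8}$$

*Part (a).* Let $\beta=1/\log(eD/w)$ and $m\sim N(z,(\Sigma-I_d)/\beta)$. Gaussian convolution gives

$$\mathbb E\,g(x-m)^\beta=\frac{c^\beta}D\,e^{-\beta(x-z)^\top\Sigma^{-1}(x-z)/2}\le\frac{(D/w)^\beta}D\,\pi(x)^\beta\le\frac eD\,\pi(x)^\beta.\tag{8.9}$$

Condition on $|m-z|^2\le2\operatorname{tr}\Sigma/\beta$, an event of probability at least $1/2$. Then (8.7) applies with $u=4e/D$.

*Part (b).* Put $U=V-F\ge0$. Since $\nabla U$ is $\eta$-Lipschitz,

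$$|\nabla U|^2\le2\eta U,\qquad U(x+y)\ge U(x)+\langle\nabla U(x),y\rangle-\eta|y|^2/2.$$

Let $m$ have density $c_\alpha e^{-\alpha U}/Q_\alpha$, and let $\beta=(1-2\eta)\alpha$. Evaluating a Gaussian integral gives

$$\mathbb Ee^{-\beta|x-m|^2/2}\le\frac{(1-3\eta)^{-p}}{Q_\alpha}\exp\Big(-\alpha U(x)+\frac{\alpha|\nabla U(x)|^2}{2(1-3\eta)}\Big)\le\frac{(1-3\eta)^{-p}}{Q_\alpha}\,e^{-\beta U(x)}.$$

Condition on $|m|^2\le B_1$. By (8.8), inequality (8.7) applies with $u=4(1-3\eta)^{-p}/Q_\alpha$.

*Part (c).* Here the perturbed target must remain an exact mixture. Put $s=\kappa/(1+1/d)\ge1+1/d$, and let $\rho$ be the density of $N(0,sI_d)$. Let $H=C_1Nd\kappa$ for a large absolute constant $C_1$. Draw $m\sim N(0,(s-1)HI_d)$, conditioned on $|m|^2\le2d(s-1)H$. Define

$$\ell(x)=\log\frac{Ng(x-m)}{\rho(x)}=\ell_*-\frac{s-1}{2s}\Big|x-\frac{sm}{s-1}\Big|^2,$$

where

$$\ell_*=\log(Ns^p)+\frac{|m|^2}{2(s-1)}\le(d+1)H.$$

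The closed ball $A_0=\{\ell\ge-H-1\}$ lies within distance $R=Cd\sqrt{\kappa H}$ of the origin. Markov's inequality and the identity in (8.9), with $\beta=1/H$, give

$$\mathbb P(x\in A_0)\le2e^{1+1/H}(Ns^p)^{1/H}s^{-p}\le C\kappa^{-p}.\tag{8.10}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Set

$$\Psi(y)=-\log\big(1-\chi(y+H)e^y\big),\qquad\tilde\rho=\rho\,e^{-\Psi(\ell)}.$$

Then $\tilde\rho+Ng(\cdot-m)\ge\rho$, with equality outside $A_0$. We have $|\Psi'(y)|+|\Psi''(y)|\le Ce^y\mathbf 1\{y\le-H\}$, $|\nabla\ell|^2\le2(\ell_*-\ell)$ and $\|\nabla^2\ell\|\le1$. Hence, for $C_1$ large,

$$\|\nabla^2(\Psi\circ\ell)\|\le CdHe^{-H}\le\frac1{d\kappa}.$$

The Hessian of $-\log\tilde\rho$ therefore lies between $I_d/\kappa$ and $(1+2/d)I_d/\kappa\preceq I_d$.

Let $z_j=3Rje_1$, where $e_1$ is a unit vector, and put $f_0=\sum_{j=0}^{N-2}\rho(\cdot-z_j)$. Choose $j$ uniformly. Obtain $f$ by replacing the $j$th term by the translate of $\tilde\rho+Ng(\cdot-m)$ by $z_j$, and set $A=z_j+A_0$.

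The mass of $f$ lies in $[2N-2,2N]$, and its mass outside $A$ is at most $N-1$. Also $f(0)\ge f_0(0)\ge cs^{-p}$, and both normalised densities have second moment polynomial in $Nd\kappa$. They therefore belong to $\mathcal M(N,\kappa)\cap\mathcal C(B)$.

Any fixed point can lie in $A$ for at most one value of $j$. By (8.10), inequality (8.7) applies with $u=C\kappa^{-p}/(N-1)$. ∎

## 9. Proofs for Section 5

We use the inequality $(\sum_ia_i)^\beta\le\sum_ia_i^\beta$, valid for $a_i\ge0$ and $0<\beta\le1$. It shows that

$$\pi(x)\le c\sum_ie^{-(x-z_i)^\top\Sigma_i^{-1}(x-z_i)/2}\ \text{ for all }x\quad\Longrightarrow\quad Q(\pi)\le\sum_i\sqrt{\det\Sigma_i}.\tag{9.1}$$

**Proof of Corollary 5.1.** By Lemma 4.1, each component is at most $c$ at its mode $z_i$. Strong convexity gives the hypothesis of (9.1). The second claim follows from Theorems 4.2 and 4.3(c). ∎

**Proof of Corollary 5.2.** Rescale space by $\sqrt{\tau L}$. Since $V-F\ge V-\min V$, the hypothesis of (9.1) holds with $\Sigma_i=(L/l)I_d$ and centres of squared norm $O(\tau)$. The growth condition also gives

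$$e^{\min V-F}=c\int e^{-(V-\min V)}\le N(L/l)^p,$$

so $V(0)-F=O(\tau)$. Thus (A2) holds with $B=O(\tau+\log(1/\varepsilon))$, where the constants depend on $E$, $L$ and $l$. Apply Theorem 4.2. ∎

**Proof of Corollary 5.3.** The function $|x|^2/2-V(x)$ is convex, which gives (A1). For $\beta\le1$,

$$Q_\beta\le\sum_i\mathbb E\exp\sup_{m\in M_i}\big(\sqrt\beta\,\langle m,\xi\rangle-\beta|m|^2/2\big).$$

Vitale's inequality [22] states that $\mathbb E\exp\sup_{m\in M}(\langle m,\xi\rangle-|m|^2/2)\le e^{\mathrm w(M)}$ for every bounded set $M$. Apply it to each set $\sqrt\beta\,M_i$. ∎
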